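# Are ℓ∞ adversarial examples inevitable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isoperimetric inequalities force classifiers to have small $\ell_2$ adversarial examples. In the widely used $\ell_\infty$-norm, they give no bound that improves with the dimension. This paper determines the $\ell_\infty$ limit for data governed by a log-Sobolev inequality, a setting that includes the unit cube and every Lipschitz generative model. We show that an attacker needs only tiny changes outside one fixed set of pixels, whose size does not depend on the dimension. For shift-invariant classes on $n$ pixels this set is empty, and perturbations of size $O(\log\log n/\sqrt{\log n})$ reduce every classifier to near-chance accuracy. This rate is optimal, as is its analogue in each $\ell_p$-norm with $p\ge2$. The underlying result is a metric form of the Kahn–Kalai–Linial and Friedgut theorems that needs no independence, locality, or curvature.

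## 1 Introduction

Shafahi et al. (2019) proved that, unless an image class is highly concentrated, its members lie within a small $\ell_2$ distance of a wrong label. They also pointed out a gap. For $\ell_\infty$ attacks their bound is of order one, which is the full range of a pixel. Later work extended the $\ell_2$ theory to correlated pixels, but the gap remained.

There is a reason for it. Suppose two classes are uniform on the cube, except that the first pixel is below $1/3$ in one and above $2/3$ in the other. Reading that pixel is an $\ell_\infty$-robust classifier in every dimension.

We show that, under a log-Sobolev inequality, a bounded number of special pixels is the only obstruction. Once the attacker may change these pixels, it barely needs to touch the others. The special pixels depend on the data distribution, but not on the image or the classifier.

Here is a sample consequence. Let $n$-pixel images be produced from Gaussian noise by an $L$-Lipschitz generator. Suppose they fall into $m$ equally likely classes, each with a distribution that is unchanged by cyclic shifts. Then no classifier has accuracy above $1/m+0.01$ against $\ell_\infty$ perturbations of size
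$$CL\,\frac{\log m+\log\log n}{\sqrt{\log n}},$$
where $C$ is an absolute constant. The $\log\log n$ term does not arise for independent Gaussian pixels, yet Section 6 shows that it cannot be removed in general.

### 1.1 Background: concentration and influences

Gilmer et al. (2018), Fawzi et al. (2018), Shafahi et al. (2019), and Mahloujifar et al. (2019) derived adversarial examples from concentration of measure. Fawzi et al. treat smooth generative models, and Dohmatob (2019) treats distributions with a transport-entropy inequality. More recent bounds cover general $p$-norms on the space of all images (Dai & Gifford, 2021) and targeted attacks (Goradel et al., 2026). Concentration alone gives no gain in $\ell_\infty$, because a half-space defined by one pixel is already extremal for Gaussian data (Prescott et al., 2021). The link between adversarial risk and couplings was developed by Bhagoji et al. (2019) and Pydi & Jog (2020).

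For independent coordinates, the theory of influences supplies the missing gain. Kahn et al. (1988) showed that a balanced Boolean function has a large boundary unless some coordinate is influential. Friedgut (1998) showed that a function with a small boundary nearly depends on few coordinates. Continuous versions that apply to $\ell_\infty$ expansions were given by Bourgain et al. (1992), Keller et al. (2012), and Austin (2016).

Extensions beyond product measures assume extra structure. Cordero-Erausquin & Ledoux (2012) need coordinate derivatives to commute suitably with a semigroup. Koehler et al. (2024) need an interaction graph of bounded degree. A generative network provides neither. To our knowledge, no theorem of this kind was known under a log-Sobolev inequality alone.

Our proof draws on three earlier ideas. Lasry & Lions (1986) smooth a function by a double envelope, which Bernard (2007) adapted to general convex costs. Rossignol (2006) and Falik & Samorodnitsky (2007) obtain influence bounds by summing one log-Sobolev inequality per coordinate. Bobkov & Götze (1999) obtain transport bounds from exponential moments. The new ingredients are an exponential envelope whose Hessian is controlled by its own gradient, and a fixed-point choice of the special pixels.

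### 1.2 Notation

We write $x_J$ for the restriction of $x$ to a set $J$ of coordinates, and $\mathcal A(\epsilon,d_\infty)$ for the set of points within $\ell_\infty$ distance $\epsilon$ of some point of $\mathcal A$. Relative entropy is $\mathrm{KL}(\rho\|\mu)$, and $\mathrm{Ent}_\mu(h)=\mathbb E_\mu h\log h-\mathbb E_\mu h\log\mathbb E_\mu h$. Logarithms are natural, $n\ge3$, and $C$ is an absolute constant that may change from line to line.

## 2 Problem setup

Images lie in a closed set $\Omega\subset\mathbb R^n$ carrying a reference probability measure $\mu$. We do not require $\mu$ to have a density.

**Definition 1.** The measure $\mu$ satisfies $\mathrm{LSI}(L)$ if
$$\mathrm{Ent}_\mu(h^2)\le 2L^2\,\mathbb E_\mu\|\nabla h\|_2^2$$
for every bounded $C^1$ function $h$ with bounded gradient.

Standard examples are strongly log-concave measures and $L$-Lipschitz images of a standard Gaussian of any dimension (Bakry et al., 2014). The uniform measure on $[0,1]^n$ is such an image, with $L=1/\sqrt{2\pi}$.

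There are $m$ classes with distributions $\rho_1,\dots,\rho_m$. We measure how concentrated class $c$ is by any number $D_c\ge\max(1,\mathrm{KL}(\rho_c\|\mu))$. A density bound $\rho_c\le U_c\mu$ gives $\mathrm{KL}(\rho_c\|\mu)\le\log U_c$. Shafahi et al. take $\mu$ to be uniform. One may instead take $\mu$ to be the distribution of all the data, in which case equally likely classes have $U_c\le m$.

A classifier $\mathcal C$ is any Borel labeling of $\Omega$, and $f_c=\mu\{\mathcal C=c\}$. For a point $x$ from class $c$, an *adversarial example* is a nearby $\hat x\in\Omega$ with $\mathcal C(\hat x)\ne c$. The *robust accuracy* on class $c$ is the probability that $x$ is correctly labeled and has no adversarial example.

**Definition 2.** A collection of measures, sets, or functions is *stationary* if one transitive group of pixel permutations preserves all of them.

The main example is the group of cyclic translations of a grayscale image.

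## 3 The simple case: ℓ₂ attacks

The Euclidean theory can be summarized by a result of Otto & Villani (2000); see also Bobkov et al. (2001).

**Lemma 1 (Euclidean transport).** *If $\mu$ satisfies $\mathrm{LSI}(L)$, then for every $\rho$ there is a coupling of $X\sim\rho$ and $Y\sim\mu$ with $\mathbb E\|X-Y\|_2^2\le2L^2\,\mathrm{KL}(\rho\|\mu)$.*

For singular $\mu$, this follows by adding Gaussian noise to both measures and letting the noise vanish.

A coupling is an attack. Given $X$ from class $c$, the attacker outputs $Y$, which receives label $c$ with probability only $f_c$. The perturbation has bounded $\ell_2$-norm, so it has few large entries. However, their positions may change from image to image, and a single large entry violates an $\ell_\infty$ budget. The task is to confine all the large entries to one fixed set.

## 4 What about the ℓ∞-norm?

For $D\ge1$, $k\ge3$, and $2\le p\le\infty$, define
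$$\omega_p(D,k)=\frac{D+\min(p,\log N)\,N^{1/p}}{\sqrt{\log k}},\qquad N=8D\log k. \tag{1}$$
Up to absolute constants, $\omega_\infty(D,k)$ equals $(D+\log\log k)/\sqrt{\log k}$. For fixed $D$ and finite $p$, it has order $(\log k)^{1/p-1/2}$.

The following strengthening of the Euclidean bound is our main result.

**Theorem 1 (Transport outside a few pixels).** *Let $\mu$ satisfy $\mathrm{LSI}(L)$, and let $\mathrm{KL}(\rho\|\mu)\le D$ with $D\ge1$. Choose $k\ge3$ and $\delta\in(0,1)$. There are a set $J$ of fewer than $k$ pixels and a coupling of $X\sim\rho$ and $Y\sim\mu$ such that, with probability at least $1-\delta$,*
$$\|X-Y\|_2\le\frac{CL}{\delta}\sqrt D\quad\text{and}\quad\|(X-Y)_{J^c}\|_p\le\frac{CL}{\delta}\,\omega_p(D,k)\ \text{ for all }p\in[2,\infty]. \tag{2}$$
*The set $J$ can be chosen invariant under every pixel permutation that preserves both $\mu$ and $\rho$.*

The proof is in Appendices A–C. By duality, a failure of transport is witnessed by a function that separates $\rho$ from $\mu$. We smooth this function so that its large partial derivatives vary slowly. The log-Sobolev inequality says that a function supported on a rare event must vary quickly. So coordinates whose derivatives are only rarely large contribute little, and the remaining coordinates are few enough to form $J$.

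**Theorem 2 (Adversarial examples in ℓ∞).** *Let $\mu$ satisfy $\mathrm{LSI}(L)$. Pick a class $c$, and numbers $k\ge3$ and $\delta\in(0,1)$. There is a set $J$ of fewer than $k$ pixels such that the following is true for every classifier $\mathcal C$. If $x$ is drawn from $\rho_c$, then with probability at least $1-f_c-\delta$, either*

1. *$\mathcal C$ gives $x$ the wrong label, or*
2. *$x$ has an adversarial example $\hat x$ for which $x-\hat x$ obeys the bounds (2) with $D=D_c$.*

*Proof.* Apply Theorem 1 to $\rho_c$, and put $x=X$ and $\hat x=Y$. The bounds fail with probability at most $\delta$, and $\mathcal C(Y)=c$ with probability $f_c$. ∎

For fixed $D_c$ and $\delta$, an $\ell_\infty$ budget $\epsilon\le L/2$ therefore suffices outside a set of
$$\exp\big(O\big((L/\epsilon)^2\log^2(L/\epsilon)\big)\big)$$
pixels, however large the image is.

## 5 What if no pixel is special?

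A transitive group has no invariant set of fewer than $n$ pixels except the empty set. Taking $k=n$ removes the exception.

**Theorem 3 (Stationary classes).** *Let $\mu$ satisfy $\mathrm{LSI}(L)$, let $\mu,\rho_1,\dots,\rho_m$ be stationary, and put $D=\max_cD_c$. Choose $p\in[2,\infty]$ and $\delta\in(0,1)$. Against $\ell_p$ perturbations of size*
$$\frac{CL}{\delta}\min\big(\sqrt D,\ \omega_p(D,n)\big),$$
*the robust accuracy of any classifier, averaged over the classes, is at most $1/m+\delta$.*

*Proof.* Use Theorem 2 with $k=n$ and $J=\emptyset$, together with $\|\cdot\|_p\le\|\cdot\|_2$. The robust accuracy on class $c$ is at most $f_c+\delta$, and $\sum_cf_c\le1$. ∎

The classifier in Theorem 3 need not have any symmetry. We can also place the symmetry on the classifier and drop it from the classes. This goes through an isoperimetric inequality.

**Lemma 2 (Isoperimetric inequality in ℓ∞).** *Let $\mu$ satisfy $\mathrm{LSI}(L)$, let $\mu$ and the Borel set $\mathcal A$ be stationary, and suppose $\mu(\mathcal A)\ge1/2$. Then*
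$$\mu[\mathcal A(\epsilon,d_\infty)]\ge1-3\log n\cdot\exp\Big(-\frac{\epsilon\sqrt{\log n}}{CL}\Big).$$

*Proof.* Let $\mathcal S$ be the complement of the expansion, and assume $\mu(\mathcal S)>0$. Apply Theorem 1 to $\rho=\mu(\cdot\,|\,\mathcal S)$ with $D=1+\log(1/\mu(\mathcal S))$, $k=n$, and $\delta=1/3$. With positive probability, $X\in\mathcal S$, $Y\in\mathcal A$, and (2) holds with $J=\emptyset$. Hence
$$\epsilon\le CL(D+\log\log n)/\sqrt{\log n}.$$
Solving for $\mu(\mathcal S)$ gives the claim. ∎

**Theorem 4 (Stationary classifiers).** *Let $\mu$ satisfy $\mathrm{LSI}(L)$, and let $\mu$, $\Omega$, and $\mathcal C$ be stationary. Pick a class with $f_c\le1/2$ and $\rho_c\le U_c\mu$. If $x$ is drawn from $\rho_c$, then with probability at least*
$$1-3U_c\log n\cdot\exp\Big(-\frac{\epsilon\sqrt{\log n}}{CL}\Big),$$
*either $x$ is mislabeled or it has an adversarial example with $\|x-\hat x\|_\infty\le\epsilon$.*

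*Proof.* Apply Lemma 2 to $\{\mathcal C\ne c\}$, and multiply the remaining $\mu$-mass by $U_c$. ∎

Lemma 2 also gives superconcentration in the sense of Chatterjee (2014). Suppose $\mu$ and $F$ are stationary and $F$ is 1-Lipschitz in $\ell_\infty$. Applying the lemma on each side of a median and integrating yields
$$\mathrm{Var}_\mu F\le CL^2\,\frac{(1+\log\log n)^2}{\log n}.$$

## 6 Are these bounds tight?

Theorem 3 has the correct order in the dimension, the entropy, and the norm simultaneously.

**Theorem 5 (Matching robust problems).** *Let $n$ exceed an absolute constant, and choose $L>0$, $D\ge7$, and $p\in[2,\infty]$. There are an $L$-Lipschitz image $\mu$ of a standard Gaussian and two classes $\rho_1,\rho_2\le e^D\mu$, all stationary, for which some classifier has robust accuracy one against $\ell_p$ perturbations of size*
$$\frac LC\min\big(\sqrt D,\ \omega_p(D,n)\big).$$

The proof is in Appendix D. The $\log\log n$ term comes from distinguishing a black image from one with a few faint specks. The same example shows that the dependence on $k$ in the $\ell_\infty$ bound of Theorem 2 is optimal.

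## 7 Discussion: Can these bounds be escaped?

**Weaker concentration.** Let $X=Te_I$, where $T$ is uniform on $[0,1]$ and $e_I$ is an independent uniformly random coordinate vector. This distribution is stationary. Its support has bounded diameter, so 1-Lipschitz functions have sub-Gaussian tails. It also satisfies a Poincaré inequality, since
$$\mathrm{Var}\,h(X)\le\mathbb E(h(X)-h(0))^2\le\mathbb E\|\nabla h(X)\|_2^2.$$
Yet the classes $T\le1/3$ and $T\ge2/3$ are $1/3$ apart in $\ell_\infty$ for every $n$. These weaker hypotheses suffice for $\ell_2$ bounds, but they cannot replace the log-Sobolev inequality here.

**Reading many pixels.** For the uniform cube, Austin (2016) shows that $\ell_\infty$-Lipschitz functions are nearly functions of a few pixels. That stronger conclusion is false in our setting.

Take independent uniform angles $\theta_1,\dots,\theta_r$, and set $\theta_{r+1}=0$. Let the $4r$ pixels be the sines and cosines of $2\theta_j$ and $\theta_j-\theta_{j+1}$. This is a Lipschitz image of the cube with $L=O(1)$. Label it by the sign of $\cos\theta_1$.

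If two such images are $\epsilon$-close in $\ell_\infty$, each difference $\theta_j-\theta'_j$ is within $O(\epsilon)$ of $0$ or $\pi$. Consecutive differences are within $O(\epsilon)$ of each other, and the last is zero. For small $\epsilon$ they are therefore all $O(\epsilon)$, so robust accuracy $1-O(\epsilon)$ is achievable.

However, any set of fewer than $r$ pixels omits both pixels of some $\theta_j-\theta_{j+1}$. Adding $\pi$ to $\theta_1,\dots,\theta_j$ then flips the label without changing the observed pixels. Control of a few pixels destroys robustness, even though reading a few reveals nothing.

**Rejecting inputs.** The point $Y$ in Theorem 1 has distribution exactly $\mu$. When $\mu$ is the data distribution, a detector rejects $Y$ no more often than it rejects clean data.

**Monitoring features.** If $\Psi$ is a 1-Lipschitz feature map, the distribution of $(x,\Psi(x))$ satisfies $\mathrm{LSI}(\sqrt2L)$. Theorem 1 then controls pixels and features together, with fewer than $k$ exceptions in total.

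## 8 Effect of dimensionality

Shafahi et al. observed that replacing each pixel by a $b\times b$ block leaves the relative $\ell_2$ limit unchanged. They concluded that class concentration matters more than dimension. Our results are consistent with this example, because the enlargement multiplies $L$ by $b$.

When $L$ and $D$ are held fixed, Theorems 3 and 5 show that the role of dimension depends on the norm. For stationary problems with $D\ge7$ and large $n$, the largest achievable robust radius has the following order.

| | $D\le\log n$ | $D\ge\log n$ |
|---|---|---|
| $\ell_2$ | $L\sqrt D$ | $L\sqrt D$ |
| $\ell_p$, fixed $p>2$ | $L\big(D+(D\log n)^{1/p}\big)/\sqrt{\log n}$ | $L\sqrt D$ |
| $\ell_\infty$ | $L(D+\log\log n)/\sqrt{\log n}$ | $L\sqrt D$ |

Dimension has no effect at $p=2$. For every $p>2$, it drives the radius to zero.

## 9 So, are ℓ∞ adversarial examples inevitable?

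For stationary classes with bounded $L$ and $D$, they are, at a radius that vanishes with the dimension. Without stationarity, the same holds outside a bounded set of pixels.

The decay is slow and we have not optimized constants, so the theorems make no numerical claim about current benchmarks. Natural images may also have large $L$ or $D$. Theorem 5 shows that any faster rate must use properties of the data beyond these two quantities and stationarity.

## Appendix A: An exponential double envelope

Fix a dimension $d$ and numbers $a,R,\Lambda>0$. For $s\in[0,a]$ and $\alpha\in[0,a]^d$, define
$$\kappa_s(t)=\frac{e^{st}-1-st}{s^2}=t^2\int_0^1(1-\theta)e^{\theta st}\,d\theta,\qquad K_\alpha(u)=\sum_{j=1}^d\kappa_{\alpha_j}(u_j),$$
with $\kappa_0(t)=t^2/2$. Each $\kappa_s$ is smooth, strictly convex, nonnegative, and zero at the origin. It satisfies
$$\kappa_s''=1+s\kappa_s'. \tag{3}$$
Since $\kappa_s(t)\ge\kappa_a(-|t|)$, all the sets $\{K_\alpha\le R\}$ lie in one ball.

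Let $\mathcal F$ be the convex set of $\Lambda$-Lipschitz functions $g:\mathbb R^d\to[0,R]$, in the Euclidean metric. For $g\in\mathcal F$ and $K=K_\alpha$, put
$$Qg(x)=\min_y\Big[g(y)+2K\Big(\frac{x-y}2\Big)\Big],\qquad w(x)=\max_u\big[Qg(x+u)-K(u)\big].$$

**Lemma 3.** *The function $w$ has the following properties.*

1. *$w\in\mathcal F$ and $Qg\le w\le g$.*
2. *$\nabla w$ exists and is Lipschitz. At each $x$, we have $\nabla w(x)=\nabla K(u)$ for some $u$ with $K(u)\le R$.*
3. *Lebesgue-almost everywhere, $-H\preceq\nabla^2w\preceq H$, where $H=\mathrm{diag}(1+\alpha_j\partial_jw)\succ0$.*
4. *In the supremum norm, $Qg$, $w$, and $\nabla w$ depend uniformly continuously on $(\alpha,g)$.*

*Proof.* Infima and suprema of translates preserve the Lipschitz bound. Clearly $0\le Qg\le w$. Also
$$Qg(x+u)\le g(x)+2K(u/2)\le g(x)+K(u),$$
so $w\le g$. This proves part 1.

Fix $x$, let $u$ attain the maximum, and set $\xi=x+u$. Then $K(u)=Qg(\xi)-w(x)\le R$. Let $\mathcal Y$ be the compact set of minimizers defining $Qg(\xi)$. By Danskin's (1967) formula for a minimum over a compact set, the one-sided derivative of $Qg$ at $\xi$ in direction $h$ is
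$$\min_{y\in\mathcal Y}\nabla K\big((\xi-y)/2\big)\cdot h.$$
By maximality of $u$, this is at most $\nabla K(u)\cdot h$ for every $h$. The separation theorem therefore gives a finite convex combination
$$\nabla K(u)=\sum_l\theta_l\nabla K\big((\xi-y^l)/2\big),\qquad y^l\in\mathcal Y. \tag{4}$$

An average of translates of this kernel is again a translate, up to a constant. Define $\bar y$ by $e^{-\alpha_j\bar y_j/2}=\sum_l\theta_le^{-\alpha_jy^l_j/2}$ when $\alpha_j>0$, and by $\bar y_j=\sum_l\theta_ly_j^l$ when $\alpha_j=0$. Then, for some constant $b$ and every $\xi'$,
$$Qg(\xi')\le\sum_l\theta_l\Big[g(y^l)+2K\Big(\frac{\xi'-y^l}2\Big)\Big]=b+2K\Big(\frac{\xi'-\bar y}2\Big),$$
with equality at $\xi'=\xi$. Differentiating the identity on the right and using (4) gives $\nabla K((\xi-\bar y)/2)=\nabla K(u)$. Strict convexity gives $\bar y=x-u$, and hence $w(x)=b+K(u)$.

Convexity also gives $2K((\xi'-\bar y)/2)\le K(\xi'-x')+K(x'-\bar y)$. Thus $w(x')\le b+K(x'-\bar y)$ for every $x'$. On the other hand, $w(x')\ge Qg(\xi)-K(\xi-x')$. With $x'=x+h$, these bounds read
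$$K(u)-K(u-h)\ \le\ w(x+h)-w(x)\ \le\ K(u+h)-K(u). \tag{5}$$

Since $u$ lies in a fixed ball, there is a constant $B$, independent of $x$, $\alpha$, and $g$, such that
$$|w(x+h)-w(x)-\nabla K(u)\cdot h|\le B\|h\|_2^2\qquad\text{for }\|h\|_2\le1.$$
So $\nabla w(x)=\nabla K(u)$. Moreover $w$ is uniformly semiconvex and semiconcave, so its gradient is Lipschitz. Expanding (5) at a point where $\nabla w$ is differentiable gives $-\nabla^2K(u)\preceq\nabla^2w\preceq\nabla^2K(u)$. By (3), $\nabla^2K(u)=H$. This proves parts 2 and 3.

All optimizing displacements lie in a fixed ball, on which $K_\alpha$ is uniformly continuous in $\alpha$. This gives part 4 for $Qg$ and $w$. Two such envelopes satisfy $\|\nabla w-\nabla\tilde w\|_2\le2\sup|w-\tilde w|/t+2Bt$ for $0<t\le1$, which gives it for $\nabla w$. ∎

## Appendix B: Concentration of the envelope

**Lemma 4.** *Let $\mu$ satisfy $\mathrm{LSI}(1)$ on $\mathbb R^d$, set $a=\sqrt{\log k}/8$, and let $w$ be as in Lemma 3. Then, everywhere,*
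$$\sum_j\min\big(1,a^2(\partial_jw)^2\big)\le4a^2R. \tag{6}$$
*Suppose also that $\mu\{\partial_jw>1/a\}\le k^{-1/2}$ for every $j$ with $\alpha_j>0$. Then*
$$\log\mathbb E_\mu e^{\lambda(w-\mathbb E_\mu w)}\le12R\lambda^2\qquad\text{for }0<\lambda\le2a/\Lambda. \tag{7}$$

*Proof.* Split $\nabla w=q+z$, where $z_j=(\partial_jw-1/a)_+$ if $\alpha_j>0$, and $z_j=0$ otherwise.

**The moderate part.** Write $\nabla w=\nabla K(u)$ as in Lemma 3. By (3),
$$\kappa_{\alpha_j}(u_j)=\int_0^{\partial_jw}\frac{r\,dr}{1+\alpha_jr}\ \ge\ \frac{q_j^2}4.$$
Here we used that $q_j$ lies between $0$ and $\partial_jw$, and that $0<1+\alpha_jr\le2$ for $r$ between $0$ and $q_j$. Thus $\|q\|_2^2\le4R$. This proves (6). It also shows that the set $I=\{j:z_j>0\}$ has at most $4a^2R$ elements at each point.

**The large part varies slowly.** Almost everywhere, $\nabla^2w=H^{1/2}MH^{1/2}$ for a symmetric matrix $M$ of operator norm at most one. Each row and column of $M$ has Euclidean length at most one. Since $0<H_{jj}\le2+az_j$,
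$$\begin{aligned}\sum_j\|\nabla z_j\|_2^2&=\sum_{j\in I}\sum_lM_{jl}^2H_{jj}H_{ll}\\&\le\sum_{j\in I}\sum_lM_{jl}^2\,(8+a^2z_j^2+a^2z_l^2)\ \le\ 32a^2R+2a^2\|z\|_2^2.\end{aligned}$$
Put $h_j=z_je^{\lambda w/2}$. Since $\lambda\|\nabla w\|_2\le2a$, it follows that
$$\sum_j\|\nabla h_j\|_2^2\le\big(64a^2R+6a^2\|z\|_2^2\big)e^{\lambda w}\quad\text{almost everywhere}. \tag{8}$$

**The large part is small on average.** Let $Z=\mathbb E_\mu e^{\lambda w}$ and $S=\mathbb E_\mu\|z\|_2^2e^{\lambda w}$. Summing the log-Sobolev inequalities for the $h_j$ gives
$$\sum_j\mathrm{Ent}_\mu(h_j^2)\le128a^2RZ+12a^2S.$$
This is valid even for singular $\mu$. Indeed, mollify the bounded Lipschitz functions $h_j$, apply Jensen's inequality to (8), and pass to the limit. The right side of (8) is bounded and continuous.

Jensen's inequality also gives $\mathrm{Ent}_\mu(h^2)\ge\mathbb E_\mu h^2\cdot\log(1/\mu\{h\ne0\})$. Each $h_j$ is nonzero with probability at most $k^{-1/2}$, so
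$$\sum_j\mathrm{Ent}_\mu(h_j^2)\ge\tfrac12(\log k)S=32a^2S.$$
Comparing the two bounds yields $S\le7RZ$.

**Herbst's argument.** We now have $\mathbb E_\mu\|\nabla w\|_2^2e^{\lambda w}\le2(4RZ+S)\le24RZ$. The log-Sobolev inequality for $e^{\lambda w/2}$ gives
$$\frac d{d\lambda}\Big(\frac{\log Z}\lambda\Big)=\frac{\mathrm{Ent}_\mu(e^{\lambda w})}{\lambda^2Z}\le12R.$$
As $\lambda\to0$, the ratio $(\log Z)/\lambda$ tends to $\mathbb E_\mu w$. Integration proves (7). ∎

## Appendix C: Proof of Theorem 1

By scaling, assume $L=1$. Fix an absolute constant $k_0$ such that $8\sqrt k\log^3k<k$ for all $k\ge k_0$.

**Step 1: easy cases.** By Lemma 1 and Markov's inequality, some coupling has $\|X-Y\|_2\le\sqrt{2D/\delta}$ with probability at least $1-\delta$. If $D/\delta\ge\log k$ or $k<k_0$, this is at most $CD/(\delta\sqrt{\log k})$, and (2) holds with $J=\emptyset$. We may therefore assume $D/\delta<\log k$ and $k\ge k_0$.

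**Step 2: duality.** The kernel grows exponentially in only one direction, so we double the coordinates. Push both measures forward under the isometry $\iota(x)=(x,-x)/\sqrt2$ into $\mathbb R^d$, where $d=2n$, and keep their names. This preserves $\mathrm{LSI}(1)$ and the relative entropy. Let $G$ be the group of pixel permutations that preserve both measures, acting on the two halves simultaneously. Set
$$a=\frac{\sqrt{\log k}}8,\qquad R=\frac{64D}{\delta^2},\qquad\lambda=\frac\delta{32},\qquad\Lambda=\frac{2a}\lambda.$$
For $\alpha\in[0,a]^d$, consider the bounded $\Lambda$-Lipschitz cost
$$\tau_\alpha(h)=\min\Big\{R,\ \min_{u+v=h}\big[2K_\alpha(u/2)+\Lambda\|v\|_2\big]\Big\}.$$

By Kantorovich duality (Villani, 2009, Theorem 5.10), the minimum of $\mathbb E\tau_\alpha(X-Y)$ over couplings equals the supremum of $\mathbb E_\rho\phi-\mathbb E_\mu g$. The supremum is over bounded continuous pairs with $\phi(x)-g(y)\le\tau_\alpha(x-y)$.

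We may replace $g(y)$ by $\sup_x[\phi(x)-\tau_\alpha(x-y)]$, which is $\Lambda$-Lipschitz and has oscillation at most $R$. After shifting both functions by a constant, we have $g\in\mathcal F$ and $\phi\le Qg$. The optimal cost is thus at most
$$V(\alpha)=\sup_{g\in\mathcal F}\Gamma(\alpha,g),\qquad\text{where }\Gamma(\alpha,g)=\mathbb E_\rho Qg-\mathbb E_\mu g.$$

**Step 3: a continuous choice of witness.** Let $\mathcal P$ be the compact convex set of $G$-invariant vectors in $[0,a]^d$. The function $\Gamma$ is concave in $g$. For $\alpha\in\mathcal P$, averaging $g$ over $G$ therefore does not decrease it. So each $\alpha\in\mathcal P$ has an invariant $g\in\mathcal F$ with $\Gamma(\alpha,g)>V(\alpha)-D/\delta$.

By part 4 of Lemma 3, this inequality persists in a neighborhood of $\alpha$. Take a finite subcover and a partition of unity. Concavity then gives invariant functions $g_\alpha\in\mathcal F$, continuous in $\alpha$ in the supremum norm, such that
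$$\Gamma(\alpha,g_\alpha)\ge V(\alpha)-D/\delta\qquad\text{for all }\alpha\in\mathcal P. \tag{9}$$

**Step 4: choosing the special pixels.** Let $w_\alpha$ be the envelope of $g_\alpha$ with kernel $K_\alpha$, and define
$$\beta_j(\alpha)=\mathbb E_\mu\min\big(1,a^2(\partial_jw_\alpha)^2\big).$$
This vector is $G$-invariant, and it is continuous in $\alpha$ by Lemma 3. Choose a continuous $\chi:[0,1]\to[0,1]$ that equals one on $[0,\frac12k^{-1/2}]$ and zero on $[k^{-1/2},1]$. By Brouwer's theorem, some $\alpha\in\mathcal P$ satisfies
$$\alpha_j=a\,\chi(\beta_j(\alpha))\qquad\text{for all }j.$$

Fix this $\alpha$, and let $J'=\{j:\alpha_j<a\}$. Each $j\in J'$ has $\beta_j>\frac12k^{-1/2}$. By (6) and Step 1,
$$|J'|\le8a^2R\sqrt k=8D\delta^{-2}\sqrt k\log k\le8\sqrt k\log^3k<k.$$
Let $J$ consist of the pixels with at least one copy in $J'$. It is $G$-invariant and has fewer than $k$ elements.

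If $\alpha_j>0$, then $\mu\{\partial_jw_\alpha>1/a\}\le\beta_j<k^{-1/2}$. Hence (7) applies to $w_\alpha$. Use $Qg_\alpha\le w_\alpha\le g_\alpha$ and the entropy inequality $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\mu)+\log\mathbb E_\mu e^F$ to get
$$\Gamma(\alpha,g_\alpha)\le\mathbb E_\rho w_\alpha-\mathbb E_\mu w_\alpha\le\frac D\lambda+12R\lambda=\frac{56D}\delta.$$
By (9), $V(\alpha)\le57D/\delta<\delta R$.

**Step 5: reading off the norms.** Take an optimal coupling for $\tau_\alpha$ and pull it back to $\mathbb R^n$. By Markov's inequality, its cost is below $R$ with probability at least $1-\delta$. On this event, $\iota(X-Y)=u+v$ with
$$2K_\alpha(u/2)\le R,\qquad\|v\|_2\le\frac R\Lambda=\frac{8D}{\delta\sqrt{\log k}}.$$
Each pixel $i$ has a copy $j$ on which $\iota(X-Y)$ is nonnegative. For that copy,
$$|X_i-Y_i|\le\sqrt2\,(u_j^++|v_j|), \tag{10}$$
where $u^+$ is the positive part of $u$.

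Since $\kappa_s(t)\ge t^2/2$ for $t\ge0$, we have $\|u^+\|_2\le2\sqrt R$. Together with $D<\log k$, this proves the Euclidean bound in (2).

For $t\ge0$ and $2\le p<\infty$, we have $(t/p)^p\le e^t-1-t$. Indeed, the left side is at most $t^2/4$ when $t\le p$, and at most $e^{t-2}$ when $t>p$. Therefore
$$\sum_{j\notin J'}\Big(\frac{au_j^+}{2p}\Big)^p\le a^2K_\alpha(u/2)\le D\delta^{-2}\log k.$$
Combining this with (10) and $\delta^{-2/p}\le\delta^{-1}$ gives
$$\|(X-Y)_{J^c}\|_p\le\frac C\delta\cdot\frac{D+pN^{1/p}}{\sqrt{\log k}}.$$
This is (2) for $2\le p\le\log N$. For larger $p$, including $p=\infty$, use $\|\cdot\|_p\le\|\cdot\|_{\log N}$ and $N^{1/\log N}=e$. ∎

## Appendix D: Proof of Theorem 5

Assume $L=1$ by scaling. It suffices to find $\mu$ and closed sets $\mathcal A_1,\mathcal A_2$, all permutation-invariant, such that the sets have measure at least $e^{-D}$ and are far apart in $\ell_p$. We then take $\rho_i=\mu(\cdot\,|\,\mathcal A_i)$. The nearest-set classifier is robust at every radius below half the distance between the sets.

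Let $\bar\Phi$ be the Gaussian upper tail. We use the standard bounds $t\le-(\log\bar\Phi)'(t)\le2t$ for $t\ge1$. For $0<M\le8\log^2n$, define $t(M)$ by $n\bar\Phi(t(M))=M$. For large $n$, we have $\sqrt{\log n}\le t(M)\le\sqrt{2\log(n/M)}$. Consequently,
$$t(M')-t(M)\ge\frac{\log(M/M')}{3\sqrt{\log(n/M')}}\qquad\text{for }M'\le M. \tag{11}$$

**One bright pixel.** Let $\mu$ be the standard Gaussian, and set
$$\mathcal A_1=\{\max_ix_i\le t(1)\},\qquad\mathcal A_2=\{\max_ix_i\ge t(2e^{-D})\}.$$
Their measures are at least $1/4$ and $1-\exp(-2e^{-D})\ge e^{-D}$. By (11), their distance in every $\ell_p$-norm is at least
$$\frac{D-\log2}{3\sqrt{D+\log n}}.$$
This proves the theorem for $D\ge\log n$. For $D\le\log n$, it matches the first term of (1).

**Faint specks.** Suppose $D\le\log n$, and put $N=8D\log n$. Take independent standard Gaussians $Z_0,\dots,Z_n$, and let $W_i=(Z_i-t(N))_+$ for $1\le i\le n$. Let $\Pi$ be the Euclidean projection onto the ball of radius $8\sqrt D$, and let $\psi(z)$ be $z/\sqrt D$ clipped to $[0,1]$. Define $\mu$ as the distribution of
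$$X=\tfrac19\,\psi(Z_0)\,\Pi(W).$$
This generator has Lipschitz constant at most $\sqrt{65}/9<1$. The set $\mathcal A_1=\{0\}$ has measure at least $1/2$.

Since $\bar\Phi(t+r)\le\bar\Phi(t)e^{-tr}$, we have $\mathbb E\|W\|_2^2\le2N/t(N)^2\le16D$. So $\Pi(W)=W$ with probability at least $3/4$.

Set $s=\frac12\min(p,\log N)$. The number of indices $i\ge1$ with $Z_i>t(Ne^{-s})$ is binomial with mean $Ne^{-s}\ge\sqrt N$. For large $n$, it is at least half its mean with probability at least $3/4$. By (11), each such index has $W_i\ge s/(3\sqrt{\log n})$.

If both events occur and $Z_0\ge\sqrt D$, then
$$\|X\|_p\ge\frac{s\,(Ne^{-s}/2)^{1/p}}{27\sqrt{\log n}}\ge\frac{\min(p,\log N)\,N^{1/p}}{C\sqrt{\log n}}=:r_0.$$
This happens with probability at least $\frac12\bar\Phi(\sqrt D)\ge e^{-D}$, because $D\ge7$. Taking $\mathcal A_2=\{\|x\|_p\ge r_0\}$ matches the second term of (1). The better of the two constructions proves the theorem. ∎

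Finally, use the second construction with $D=7$, $p=\infty$, and $n=k^2$. For any set $J$ of fewer than $k$ pixels,
$$\rho_2\{x_J\ne0\}\le e^7kN/n\to0\qquad\text{as }k\to\infty.$$
Thresholding $\|x_{J^c}\|_\infty$ at $r_0/2$ therefore has robust accuracy $1-o(1)$ on both classes, against perturbations that are arbitrary on $J$ and at most $r_0/3$ elsewhere. Since $r_0$ has order $\log\log k/\sqrt{\log k}$, the dependence on $k$ in the $\ell_\infty$ bounds of Theorems 1 and 2 cannot be improved.
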